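\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{A short convergence proof for the Blahut-Arimoto algorithm for directed information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naiss and Permuter extended the Blahut-Arimoto algorithm to the maximization of directed information over finite alphabets, with feedback that is a delayed deterministic function of the output. We give a short, self-contained proof that their lower and upper bounds both converge to the optimum, from every starting point that is positive on the support of the channel. The proof rests on one observation: after the backward step of the algorithm, the log-ratio in the objective has the same expectation under every causal input distribution. Arimoto's telescoping argument then applies directly. The proof needs no Lagrange multipliers, no concavity of the objective, and no general convergence theorem. It also shows that, from the uniform starting point, the $k$th lower bound is within $(\log|\cX|)/k$ of the normalized optimum, where $\cX$ is the input alphabet.
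\end{abstract}

\begin{IEEEkeywords}
Alternating maximization, Blahut-Arimoto algorithm, Causal conditioning, Convergence rate, Directed information, Feedback capacity.
\end{IEEEkeywords}

\section{Introduction}\label{secIntro}

Shannon's formula $C=\max_{p(x)}I(X;Y)$ for the capacity of a memoryless channel \cite{Shannon} can seldom be evaluated in closed form. The Blahut-Arimoto algorithm (BAA) \cite{Blahut,Arimoto} evaluates it numerically, by updating in turn an input distribution $r$ and a reverse channel $q$. For channels with memory and feedback, the corresponding quantity \cite{Massey,Kramer,PWG} is the maximal normalized directed information
\[
C_n=\frac1n\max_{r(x^n\|y^{n-1})}I(X^n\to Y^n).
\]
Naiss and Permuter \cite{NP} extended the BAA to this problem by updating the $n$ factors of $r$ backwards in time. Their main result \cite[Theorem 1]{NP} is that this is an alternating maximization whose value $I_L$ converges to $C_n$. They also give a tight upper bound $I_U$ \cite[Theorem 2]{NP}, and they allow the feedback to be any delayed deterministic function of the output.

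The difficulty is that each factor of $r$ affects everything that happens later. In \cite{NP}, a Lagrangian calculation identifies the backward step as a maximizer. The objective is shown to be jointly concave on a convex set, and convergence is then taken from a general theorem of Yeung \cite[Ch.~9]{Yeung}. A second Lagrangian calculation handles general feedback, and a third shows that $I_U$ is tight.

In this paper we start instead from an identity. If the backward step turns $q$ into $r$, then
\[
\text{the expectation of }\log(q/r)\text{ is the same under every causal input distribution.}
\]
This takes a few lines to read off from the update formula, for all delays and feedback functions at once. It shows that the backward step is a maximizer, and it yields one telescoping inequality from which both theorems follow. As in \cite{NP}, the alphabets are finite. The starting point must be positive on the support of the channel; this condition is implicit in \cite{NP} and cannot be dropped. We also obtain an explicit $O(1/k)$ error bound for $I_L$, and the convergence of $I_U$ along the iterates, which guarantees that the algorithm stops.

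Let us place the argument among earlier work. The telescoping sum and the resulting $1/k$ rate for the regular BAA are due to Arimoto \cite{Arimoto}. In 1984, Csisz\'ar and Tusn\'ady \cite{CT} developed a general theory of alternating minimization based on inequalities of this kind, and in 2004 Matz and Duhamel \cite{MD} interpreted the BAA as a proximal method. In 2023, Hayashi \cite{Hayashi} proved $1/k$ rates for BAA-type algorithms on mixture families, and He, Saunderson, and Fawzi \cite{HSF} derived such rates from the theory of mirror descent. These frameworks offer another route to the convergence of $I_L$. On that route one must still describe the causal inputs by linear constraints, identify the backward step as a projection, and then invoke the general theorem. Our identity amounts to the Pythagorean relation for that projection, and proving it directly makes these steps unnecessary.

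The identity has relatives in statistics and control. A maximum entropy distribution has constant expected log-loss on its linear constraint set; see Gr\"unwald and Dawid \cite{GD}. The backward step is a form of the maximum causal entropy recursion of Ziebart, Bagnell, and Dey \cite{ZBD}. For Markov decision processes, the counterpart of (\ref{rgap}) below is the soft sub-optimality lemma of Mei et al.\ \cite{Mei}, and Moreno et al.\ \cite{Moreno} use a similar recursion to carry out mirror descent. Our contribution is the short derivation of the results of \cite{NP} from these ideas.

The algorithm itself was adapted to action-dependent feedback by Asnani, Permuter, and Weissman \cite{APW}, and to rate distortion with feed-forward by Naiss and Permuter \cite{NP2}. Charalambous and Stavrou \cite{CS} studied the underlying variational equalities on abstract alphabets. A recent survey is \cite[Sec.~2.7]{Survey}. We have not seen the error bound of Theorem~\ref{ThMain} stated for this algorithm.

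Section~\ref{secPre} fixes the notation, and Section~\ref{secAlg} recalls the algorithm. Section~\ref{secProof} proves the main theorem. Section~\ref{secEx} gives two examples concerning its hypothesis and its constant. The Appendix treats the upper bound.

\section{Preliminaries}\label{secPre}

The alphabets $\cX$ and $\cY$ are finite, and logarithms are natural. The main theorem uses one outside fact: the divergence between two probability mass functions (PMFs) satisfies $D(P\|Q)\ge0$. The Appendix also uses Pinsker's inequality, $D(P\|Q)\ge\frac12\|P-Q\|_1^2$. Both can be found in \cite{Cover}.

\subsection{Directed information and causal conditioning}

Fix a channel
\[
p=p(y^n\|x^n)=\prod_{i=1}^n p(y_i|x^i,y^{i-1}),
\]
and let $\Omega=\{(x^n,y^n):p>0\}$ be its support. Fix also a delay $1\le d\le n$ and a feedback function $z_i=f(y_i)$. When it chooses $x_i$, the encoder knows the \emph{history}
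\[
h_i=(x^{i-1},z^{i-d}),
\]
where sequences of nonpositive length are empty. Ordinary feedback is the case $d=1$, $f(y)=y$.

An \emph{input} $s$ is a list of conditional PMFs $s_i=s(x_i|h_i)$, $1\le i\le n$. We also write $s$ for their product $s(x^n\|z^{n-d})$. Drawing $X_1,Y_1,X_2,Y_2,\dots$ in this order gives the joint PMF $sp$. Let $\E_s$ be the expectation under $sp$, and let $P_s$ be the PMF of $Y^n$. Terms of weight zero are omitted from all sums and expectations. The directed information and its normalized maximum are
\[
I(s)=\E_s\log\frac{p}{P_s},\qquad C_n=\frac1n\max_s I(s).
\]
The maximum exists because $I$ is continuous on a product of simplices. For two inputs $s$ and $r$ we put
\begin{equation}\label{Udef}
U(s,r)=\E_s\log\frac{p}{P_r}=I(s)+D(P_s\|P_r)\ \ge\ I(s),
\end{equation}
where the value $+\infty$ is allowed.

We need two elementary properties of the joint PMF.
\begin{itemize}
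\item[(P1)] The law of the random history $H_i$ depends on $s$ only through $s_1,\dots,s_{i-1}$.
\item[(P2)] Given an event $\{H_i=h_i,X_i=x_i\}$ of positive probability, a pair $(x^n,y^n)$ consistent with it has conditional probability
\[
\frac{p\prod_{j>i}s_j}{m(h_i)},\qquad\text{where}\quad m(h_i)=\sum_{y^{i-d}:\,f(y^{i-d})=z^{i-d}}\ \prod_{j=1}^{i-d}p(y_j|x^j,y^{j-1}).
\]
\end{itemize}
Property (P1) holds because $H_i$ is determined before $X_i$ is drawn. In (P2), the factor $s_1\cdots s_i$ is constant on the event and cancels. The normalizer $m(h_i)$ results from summing the numerator over the remaining variables, latest first. It equals $1$ for $i\le d$.

\subsection{Alternating maximization procedure}

For an input $s$ and a conditional PMF $q=q(x^n|y^n)$, define
\[
\cI(s,q)=\E_s\log\frac{q}{s}.
\]
An alternating maximization of $\cI$ repeatedly replaces $s$ by a maximizer for the current $q$, and then $q$ by a maximizer for the current $s$. We call $q$ \emph{admissible} if $q>0$ on $\Omega$.

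\section{Description of the algorithm}\label{secAlg}

Algorithm~\ref{alg} is the algorithm of \cite{NP} in its most general form \cite[Eqs.~(16), (17)]{NP}.

\begin{algorithm}[h]
\caption{The Naiss-Permuter algorithm, with delay $d$ and feedback function $f$.}\label{alg}
\begin{itemize}
\item[(a)] Take an admissible $q=q^{(0)}$, for instance the uniform PMF $|\cX|^{-n}$.
\item[(b)] For $i=n,n-1,\dots,1$, set
\begin{equation}\label{update}
r'_i(h_i,x_i)=\prod_{(x^n,y^n)}\left[\frac{q}{\prod_{j>i}r_j}\right]^{p\prod_{j>i}r_j/m(h_i)},
\qquad r_i=\frac{r'_i(h_i,x_i)}{N_i(h_i)},
\end{equation}
where the outer product is over the pairs in $\Omega$ consistent with $(h_i,x_i)$, and $N_i(h_i)=\sum_{x_i}r'_i(h_i,x_i)$.
\item[(c)] Set $r=r_1\cdots r_n$.
\item[(d)] Set $q=rp/P_r$.
\item[(e)] Set $I_L=\frac1n\cI(r,q)$ and
\begin{equation}\label{IU}
I_U(r)=\frac1n\max_{x^d}\sum_{z_1}\max_{x_{d+1}}\cdots\sum_{z_{n-d}}\max_{x_n}\ \sum_{y^n:\,f(y^{n-d})=z^{n-d}}p\log\frac{p}{P_r}.
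\end{equation}
\item[(f)] If $I_U(r)-I_L<\epsilon$, output $I_L$. Otherwise go to (b).
\end{itemize}
\end{algorithm}

For $d=1$ and $f(y)=y$, the exponent in (\ref{update}) reduces to $\prod_{j\ge i}p(y_j|x^j,y^{j-1})\prod_{j>i}r_j$, which gives \cite[Algorithm 1]{NP}. For $n=1$ we get the regular BAA.

Channels with zero entries are allowed. A history with $m(h_i)=0$ occurs in no pair of $\Omega$, so the choice of $r_i$ there has no effect, and we take it to be uniform. We do the same for $q(\cdot|y^n)$ when $y^n$ occurs in no pair of $\Omega$. If $q$ is admissible, then (\ref{update}) gives $r_n>0,\dots,r_1>0$ in turn, and step (d) again gives an admissible $q$. Thus all iterates are well defined. Conversely, a zero of $q$ in $\Omega$ produces a zero of $r'_n$. Admissibility is therefore exactly the requirement $r>0$ made in \cite[Eq.~(20)]{NP}.

We write $r^{(k)}$, $q^{(k)}$ and $I_L(k)$ for the results of the $k$th pass, $k\ge1$, when the stopping rule is ignored.

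\section{Convergence of Algorithm \ref{alg}}\label{secProof}

Lemma~\ref{LemEq} is the identity announced in the Introduction. Lemma~\ref{LemMax} shows that the two updates are maximizations. Theorem~\ref{ThMain} then follows by telescoping, and Theorem~\ref{ThUp} concerns the upper bound.

\begin{lemma}\label{LemEq}
Let steps (b) and (c) produce $r$ from an admissible $q$. Then, for every input $s$,
\[
\E_s\log\frac qr=\cI(r,q).
\]
\end{lemma}

\begin{IEEEproof}
Suppose that $s_j=r_j$ for all $j>i$. By (P2), the exponents in (\ref{update}) are conditional probabilities under $s$, so almost surely
\[
\log r'_i=\E_s\Big[\log\frac{q}{\prod_{j>i}r_j}\,\Big|\,H_i,X_i\Big].
\]
Subtracting $\log(r_1\cdots r_i)$ and using $r'_i/r_i=N_i$, we obtain
\[
\E_s\Big[\log\frac qr\,\Big|\,H_i,X_i\Big]=\log\frac{N_i}{r_1\cdots r_{i-1}}.
\]
The right side is a function of $H_i$ alone and does not involve $s$. By (P1), its expectation does not depend on $s_i$. Hence replacing $s_i$ by $r_i$ leaves $\E_s\log(q/r)$ unchanged. Starting from an arbitrary $s$, make this replacement for $i=n,n-1,\dots,1$. This turns $s$ into $r$, and $\E_r\log(q/r)=\cI(r,q)$.
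\end{IEEEproof}

\begin{lemma}\label{LemMax}
For admissible $q$, steps (b) and (c) maximize $\cI(\cdot,q)$. For any input $r$, step (d) maximizes $\cI(r,\cdot)$, and the maximum is $I(r)$.
\end{lemma}

\begin{IEEEproof}
For $q$, $r$ and $s$ as in Lemma~\ref{LemEq},
\begin{equation}\label{rgap}
\cI(s,q)=\E_s\log\frac qr-\E_s\log\frac sr=\cI(r,q)-D(sp\,\|\,rp).
\end{equation}
For arbitrary $r$ and $q$, the definitions give
\begin{equation}\label{qgap}
\cI(r,q)=I(r)-D(rp\,\|\,qP_r).
\end{equation}
Both divergences are nonnegative. The first vanishes at $s=r$, and the second when $qP_r=rp$.
\end{IEEEproof}

We can now prove \cite[Theorem 1]{NP} and its extension in \cite[Appendix A]{NP}, with an explicit error bound.

\begin{theorem}\label{ThMain}
Fix a channel on finite alphabets, a delay $d$ and a feedback function $f$. Let $q^{(0)}$ be admissible, and put $M=\max_\Omega\log(1/q^{(0)})$. Then Algorithm~\ref{alg} is an alternating maximization of $\cI$, the sequence $I_L(k)$ is nondecreasing, and for every $K\ge1$,
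\[
0\le C_n-I_L(K)\le\frac{M}{nK}.
\]
In particular, $I_L(K)\to C_n$. For uniform $q^{(0)}$, the right side is $(\log|\cX|)/K$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{LemMax}, the algorithm is an alternating maximization, so $I_L(k)$ is nondecreasing, and $nI_L(k)=I(r^{(k)})\le nC_n$. For every input $s$,
\begin{align*}
\E_s\log\frac{q^{(k)}}{q^{(k-1)}}
&=\E_s\log\frac{q^{(k)}}{r^{(k)}}-\E_s\log\frac{q^{(k-1)}}{r^{(k)}}\\
&\stackrel{(i)}{=}U(s,r^{(k)})-\cI(r^{(k)},q^{(k-1)})\\
&\stackrel{(ii)}{\ge}U(s,r^{(k)})-nI_L(k),
\end{align*}
where $(i)$ uses step (d) for the first term and Lemma~\ref{LemEq} for the second, and $(ii)$ uses (\ref{qgap}). All these expectations are finite, since the iterates are positive on $\Omega$. Summing over $k$ and using $q^{(K)}\le1$ gives
\begin{equation}\label{sum}
\sum_{k=1}^K\big[U(s,r^{(k)})-nI_L(k)\big]\le\E_s\log\frac{q^{(K)}}{q^{(0)}}\le M.
\end{equation}
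Choose $s$ to achieve $C_n$. By (\ref{Udef}) and monotonicity, each of the $K$ terms on the left is at least $n(C_n-I_L(K))$, which proves the bound. For uniform $q^{(0)}$ we have $M=n\log|\cX|$.
\end{IEEEproof}

Inequality (\ref{sum}) holds for all inputs $s$, whether optimal or not, and so it also controls the upper bound.

\begin{theorem}\label{ThUp}
In the setting of Theorem~\ref{ThMain}, every input $r$ satisfies $C_n\le I_U(r)$, with equality if $r$ achieves $C_n$. Thus $C_n=\min_r I_U(r)$. Moreover, $I_U(r^{(k)})\to C_n$. Consequently, for every $\epsilon>0$, Algorithm~\ref{alg} stops and outputs a value within $\epsilon$ of $C_n$.
\end{theorem}

This contains \cite[Theorem 2]{NP} and its version for general feedback. It is proved in the Appendix.

\section{Examples}\label{secEx}

Both examples have $n=1$, and their iterates can be computed exactly.

\subsection{A starting point that is not admissible}

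Take a binary symmetric channel with crossover probability in $(0,\frac12)$, and let $q^{(0)}(0|y)=1$ for both outputs $y$. Step (b) puts all the mass on the letter $0$, and step (d) returns $q^{(0)}$. Hence $I_L(k)=0<C_1$ for all $k$, so admissibility cannot be omitted from Theorem~\ref{ThMain}.

\subsection{A binary symmetric channel with useless letters}

Take a binary symmetric channel of capacity $c\in(0,\log2]$, and add $L\ge2$ input letters, each of which produces a uniform output. Start from the uniform $q^{(0)}$, so that $r^{(1)}$ is uniform. By symmetry, the output is uniform at every iteration. Each further pass therefore multiplies the weights of the two original letters by $e^c$ relative to the others. It follows that $C_1=c$ and
\[
C_1-I_L(k)=\frac{cL}{L+2e^{c(k-1)}}.
\]
Given $\theta\in(0,1)$ and an integer $k\ge\log_2L$, choose $c=\theta(\log L)/k$. Then
\[
C_1-I_L(k)\ge\frac{\theta}{1+2L^{\theta-1}}\cdot\frac{\log L}{k},\qquad |\cX|=L+2.
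\]
Let $L\to\infty$ and then $\theta\to1$. We see that the bound $(\log|\cX|)/k$ cannot be improved by a constant factor uniformly over all channels and all $k$.

\section{Conclusions}

The backward step of the Naiss-Permuter algorithm makes the expectation of $\log(q/r)$ independent of the input. With this identity, Arimoto's argument for memoryless channels carries over to finite-alphabet channels with delayed deterministic feedback, and it gives the convergence of both bounds from any admissible start. From the uniform start, $\lceil(\log|\cX|)/\epsilon\rceil$ passes bring $I_L$ within $\epsilon$ of $C_n$ for every block length, although the cost of one pass remains exponential in $n$. For $I_U$ we have proved convergence, without a rate.

\appendix[Proof of Theorem \ref{ThUp}]

We first show that
\begin{equation}\label{dp}
nI_U(r)=\max_sU(s,r).
\end{equation}
Let $g(x^n,z^{n-d})\in(-\infty,+\infty]$ be the innermost sum in (\ref{IU}). Then
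\[
U(s,r)=\sum_{x_1}s_1\cdots\sum_{x_d}s_d\sum_{z_1}\sum_{x_{d+1}}s_{d+1}\cdots\sum_{z_{n-d}}\sum_{x_n}s_n\,g(x^n,z^{n-d}).
\]
Working from the inside out, bound each average $\sum_{x_i}s_i$ by $\max_{x_i}$. Equality holds when $s_i$ is a point mass at a maximizer. This choice is allowed, because the variables summed to the left of $x_i$ are exactly those of $h_i$. This proves (\ref{dp}), and (\ref{Udef}) now gives $I_U(r)\ge C_n$.

Next, let $r^*$ be any input that achieves $C_n$, and take $s=r^*$ in (\ref{sum}). Since $I(r^*)\ge nI_L(k)$, identity (\ref{Udef}) gives
\[
\sum_{k\ge1}D(P_{r^*}\|P_{r^{(k)}})\le M.
\]
Hence $P_{r^{(k)}}\to P_{r^*}$, by Pinsker's inequality.

Now take an arbitrary $s$ in (\ref{sum}). The $k$th term tends to $U(s,r^*)-nC_n\in(-\infty,+\infty]$. The partial sums are bounded above, so this limit cannot be positive. Thus $U(s,r^*)\le nC_n$ for every $s$, and (\ref{dp}) gives $I_U(r^*)=C_n$.

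Finally, $U(s,r^*)$ is finite for the uniform input $s$, so $P_{r^*}(y^n)>0$ for every $y^n$ that occurs in $\Omega$. Expression (\ref{IU}) consists of finitely many sums and maxima of the terms $p\log(p/P_r)$, and is therefore continuous in $P_r$ at $P_{r^*}$. Hence $I_U(r^{(k)})\to I_U(r^*)=C_n$. Together with Theorem~\ref{ThMain}, this shows that the test in step (f) eventually succeeds. The output is then within $\epsilon$ of $C_n$, because $I_L(k)\le C_n\le I_U(r^{(k)})$. \hfill$\blacksquare$

\end{document}
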